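\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathrm{fsFGW}^\star}
\newcommand{\FGW}{\mathrm{FGW}^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bT}{\mathbf{T}}

\title{A Short Proof of the Metric Theorem for\\ Fused Gromov--Wasserstein Distance with Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feature-selected Fused Gromov--Wasserstein (fsFGW) distance compares two structured objects by optimizing over a transport plan and a vector of feature suppression weights. Lee, Yu, Li and Clark proved that, under a Lasso or Ridge penalty, it is a metric for cost exponent $q=1$ and obeys the triangle inequality up to a factor $2^{q-1}$ for $q>1$. Their argument solves for the optimal weights under each penalty and then studies the piecewise functions that result. We give a shorter, self-contained proof that never solves for the weights: when two plans are glued, their weights are combined by a coordinatewise maximum. The same argument covers nonseparable penalties such as group Lasso, and shows that the $q$th root of the distance satisfies the exact triangle inequality.
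\end{abstract}

\section{Introduction}

Optimal transport~\cite{villani} measures the cheapest way to couple two probability distributions. The Gromov--Wasserstein (GW) distance~\cite{memoli} charges a coupling for distorting pairwise distances, and the Fused Gromov--Wasserstein (FGW) distance~\cite{vayer19,vayer20} also charges it for mismatched node features. Lee, Yu, Li and Clark~\cite{lee} recently defined \textbf{feature-selected FGW (fsFGW)}, in which features may be suppressed at a price. Their main theoretical result~\cite[Theorem~4]{lee} is that Lasso and Ridge prices preserve the metric properties of FGW. We know of no other proof of this result.

The obstacle is that each pair of objects chooses its own suppression weights, so the three distances in a triangle are measured with three different costs. In~\cite{lee} this is handled by eliminating the weights. We keep them, and \emph{suppress each feature on the third side as much as it is suppressed on either of the other two}. This has two consequences.

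\textbf{(1) A direct proof of the metric theorem} (Theorem~\ref{thm:metric}). The triangle inequality becomes a term-by-term comparison, identical for Lasso and Ridge. No result about GW, FGW or fsFGW is assumed.

\textbf{(2) More penalties and an exact inequality} (Corollary~\ref{cor:general}). The comparison needs only one inequality for the penalty, and a change of coefficients makes $(\D)^{1/q}$ a metric for every $q\ge1$.

Several ingredients are borrowed. Gluing is the standard route to triangle inequalities in transport~\cite{villani,memoli}, and the factor $2^{q-1}$ arises as in~\cite{vayer19,vayer20}. Reading an isometry off the support of a zero-cost plan is familiar from GW theory~\cite{memoli,sturm}. The maximum of two weight vectors is a graded version of the union of two exceptional sets, a classical device used for the Ky Fan metric~\cite[Section~9.2]{dudley} and, with discarded mass, for partial GW~\cite[Proposition~2.1]{gong}. Feature-robust transport~\cite{petrovich} also weights features, but it maximizes over the weights, so one weight vector can be held fixed around a triangle. For classical FGW, an exact triangle inequality was obtained in~\cite{bauer}. Our contribution is to observe that the union device replaces all of the penalty-specific analysis in~\cite{lee}.

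Section~\ref{sec:background} sets up the problem and Section~\ref{sec:theory} states the results. The complete proof of the metric theorem is Appendix~\ref{app:metric}, and the rest of the appendix treats extensions.

\section{Background and Motivation: Feature-Selected FGW (fsFGW)}
\label{sec:background}

We recall the definition from~\cite{lee} in probabilistic notation, and then explain which part of the earlier proof can be dropped.

\subsection{The fsFGW Distance}

An \emph{object} $\cX$ consists of nodes $1,\dots,n$, a structure matrix $\mathbf{C}^X\in\mathbb{R}^{n\times n}$, a probability vector $\mathbf{a}$, and features $x_i\in\mathbb{R}^d$. Objects $\cY$ and $\cZ$, of any finite sizes, have data $(\mathbf{C}^Y,\mathbf{b},y_j)$ and $(\mathbf{C}^Z,\mathbf{c},z_k)$. A \emph{plan} $\bT\in U(\mathbf{a},\mathbf{b})$ is the law of a random pair $(i,j)$ with $i\sim\mathbf{a}$ and $j\sim\mathbf{b}$. Fix $q\ge1$ and $\alpha\in[0,1]$. The loss of a plan $\bT$ with suppression weights $\bw\in\cW\subseteq[0,1]^d$ is
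\begin{equation}
\label{eq:loss}
L(\bT,\bw)=(1-\alpha)\sum_{r=1}^d\E\big[(1-w_r)|x_{ir}-y_{jr}|^q\big]
+\alpha\,\E\big|C^X_{ii'}-C^Y_{jj'}\big|^q+\lambda R(\bw),
\end{equation}
where $(i,j)$ and $(i',j')$ are independent with law $\bT$. There are four modes.
\begin{itemize}
\item \textbf{Lasso and Ridge.} Here $\cW=[0,1]^d$ and $\lambda>0$ is fixed. The penalty is $R(\bw)=\sum_r w_r$ for Lasso and $R(\bw)=\frac12\sum_r w_r^2$ for Ridge.
\item \textbf{Simplex and Groupwise Simplex.} Here $R=0$. In the first mode the weights sum to one. In the second, the features are partitioned into groups, each group shares one weight, the group weights sum to one, and each feature term is divided by the size of its group.
\end{itemize}
The feature-selected and classical distances are
\begin{equation}
\D(\cX,\cY)=\min_{\bT\in U(\mathbf{a},\mathbf{b}),\ \bw\in\cW}L(\bT,\bw),
\qquad
\FGW(\cX,\cY)=\min_{\bT\in U(\mathbf{a},\mathbf{b})}L(\bT,\mathbf{0}),
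\end{equation}
with no group normalization in the latter. Each minimizes a continuous function over a nonempty compact set, so both minima are attained.

An object is \emph{metric} if its structure matrix is a metric on its nodes and every node has positive mass. An \emph{isomorphism} from $\cX$ to $\cY$ is a bijection $\sigma$ of nodes such that $b_{\sigma(i)}=a_i$, $y_{\sigma(i)}=x_i$ and $C^Y_{\sigma(i)\sigma(i')}=C^X_{ii'}$ for all $i,i'$.

\subsection{Why the Optimal Weights Are Not Needed}

The proof in~\cite{lee} computes the best $\bw$ for a fixed plan, once for each penalty, and substitutes it into \eqref{eq:loss}. Each feature cost $t=(1-\alpha)\E|x_{ir}-y_{jr}|^q$ is thereby replaced with
\[
\min(t,\lambda)\quad\text{(Lasso)},
\qquad
\begin{cases}t-t^2/(2\lambda),&t\le\lambda,\\ \lambda/2,&t>\lambda\end{cases}\quad\text{(Ridge)}.
\]
These functions are shown to be monotone and concave. Subadditivity and a scaling inequality are deduced, and are then combined with estimates for glued plans from~\cite{vayer20}.

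An upper bound on a minimum, however, requires only one feasible point. Given weights $\bu$ and $\bv$, let $\bw=\bu\vee\bv$ be their coordinatewise maximum. It suppresses at least as much as either vector, and it costs no more than both together:
\begin{equation}
\label{eq:join}
0\le 1-w_r\le\min(1-u_r,\,1-v_r),
\qquad
R(\bw)\le R(\bu)+R(\bv).
\end{equation}
The penalty bound holds for Lasso and Ridge because $w_r$ equals $u_r$ or $v_r$, so each summand on the left already appears on the right. Observation \eqref{eq:join} takes the place of the closed forms, the case distinctions and the concavity analysis.

\section{Theoretical Properties of the fsFGW Distance}
\label{sec:theory}

We begin with the theorem of Lee, Yu, Li and Clark. Proofs are collected in Appendix~\ref{app:proofs}.

\begin{theorem}[Metric]
\label{thm:metric}
The following hold for all objects $\cX,\cY,\cZ$.
\begin{itemize}
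\item Positivity and symmetry: in every mode, $\D(\cX,\cY)=\D(\cY,\cX)\ge0$.
\item Identity of indiscernibles: for Lasso and Ridge, $\D(\cX,\cY)=0$ if and only if $\FGW(\cX,\cY)=0$. For metric objects and $0<\alpha<1$, this happens exactly when $\cX$ and $\cY$ are isomorphic.
\item Triangle inequality: for Lasso and Ridge,
\[
\D(\cX,\cZ)\le 2^{q-1}\big(\D(\cX,\cY)+\D(\cY,\cZ)\big).
\]
In particular, the ordinary triangle inequality holds when $q=1$.
\end{itemize}
\end{theorem}

The second item spells out conventions that are implicit in~\cite{lee}, where the property is inherited from FGW on fully supported metric spaces~\cite{vayer20}. The condition on $\alpha$ is necessary, since the loss ignores structure at $\alpha=0$ and features at $\alpha=1$. Appendix~\ref{app:general} describes distance zero for arbitrary structure matrices and carries the theorem over to the continuous formulation of~\cite{lee}.

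The proof uses very little about the penalty, so it also gives the following.

\begin{corollary}[General penalties and exact triangle inequality]
\label{cor:general}
Let $\lambda>0$, and let $\cW\subseteq[0,1]^d$ be compact, contain $\mathbf{0}$, and be closed under $\vee$. Let $R:\cW\to[0,\infty)$ be continuous, vanish exactly at $\mathbf{0}$, and satisfy $R(\bu\vee\bv)\le R(\bu)+R(\bv)$. Then all three conclusions of Theorem~\ref{thm:metric} hold, and
\[
\D(\cX,\cZ)^{1/q}\le\D(\cX,\cY)^{1/q}+\D(\cY,\cZ)^{1/q}.
\]
\end{corollary}

Besides Lasso and Ridge, this applies to any norm that is coordinatewise nondecreasing on $\mathbb{R}^d_+$, because $\bu\vee\bv\le\bu+\bv$. One example is group Lasso~\cite{yuan}, with possibly overlapping groups that cover the features.

The simplex is not closed under $\vee$, which accounts for the failure of the triangle inequality noted in~\cite{lee}. Take one-node metric objects $\cX,\cY,\cZ$ with features $(0,0)$, $(1,0)$, $(1,1)$. In Simplex mode $\D(\cX,\cY)=\D(\cY,\cZ)=0$, whereas $\D(\cX,\cZ)=1-\alpha$.

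\section{Discussion and Conclusions}

A comparison in fsFGW consists of a plan and a weight vector, and both can be composed: plans by gluing, and weights by taking the maximum. With this composition, the triangle inequality for fsFGW takes only one more observation than the one for classical FGW, namely \eqref{eq:join}.

\textbf{Limitations} As in~\cite{lee}, the results concern global minima and one value of $\lambda$ shared by all pairs. They do not cover values returned by a local solver, or a $\lambda$ calibrated separately for each pair.

\appendix
\section{Additional Details for the Theoretical Properties}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:metric}: Metric Properties}
\label{app:metric}

\textbf{Positivity and symmetry.} Every term of \eqref{eq:loss} is nonnegative, and is unchanged if we swap the objects and transpose the plan.

\medskip\noindent
\textbf{Identity of indiscernibles.} Zero loss forces $R(\bw)=0$, hence $\bw=\mathbf{0}$. So $\D$ and $\FGW$ vanish under the same condition, namely that $L(\bT,\mathbf{0})=0$ for some plan $\bT$. For $0<\alpha<1$, this condition reads
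\begin{equation}
\label{eq:zero}
x_i=y_j\quad\text{and}\quad C^X_{ii'}=C^Y_{jj'}\qquad\text{whenever } T_{ij}>0 \text{ and } T_{i'j'}>0.
\end{equation}
Suppose the objects are metric and \eqref{eq:zero} holds. Metrics vanish exactly on the diagonal, so any two pairs in the support of $\bT$ satisfy $i=i'\iff j=j'$. Masses are positive, so every node occurs in the support. The support is therefore the graph of a bijection $\sigma$, with $a_i=T_{i\sigma(i)}=b_{\sigma(i)}$, and \eqref{eq:zero} makes $\sigma$ an isomorphism. Conversely, if $\sigma$ is an isomorphism, the law of $(i,\sigma(i))$ with $i\sim\mathbf{a}$ is a plan satisfying \eqref{eq:zero}.

\medskip\noindent
\textbf{Triangle inequality.} Let $(\mathbf{S},\bu)$ be optimal for $(\cX,\cY)$, and let $(\bT,\bv)$ be optimal for $(\cY,\cZ)$.

\smallskip\noindent
\textit{Step 1: Compose the plans and the weights.}
Draw $j\sim\mathbf{b}$. Given $j$, draw $i$ and $k$ independently with probabilities $S_{ij}/b_j$ and $T_{jk}/b_j$. Then $(i,j)\sim\mathbf{S}$, $(j,k)\sim\bT$, and the law $\mathbf{P}$ of $(i,k)$ lies in $U(\mathbf{a},\mathbf{c})$. Let $(i',j',k')$ be an independent copy of $(i,j,k)$, and set $\bw=\bu\vee\bv$.

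\smallskip\noindent
\textit{Step 2: Compare term by term.}
Put $\kappa=2^{q-1}\ge1$. Convexity gives $|s+t|^q\le\kappa|s|^q+\kappa|t|^q$ for real $s,t$. Together with \eqref{eq:join}, this yields
\begin{align*}
(1-w_r)|x_{ir}-z_{kr}|^q&\le\kappa\,(1-u_r)|x_{ir}-y_{jr}|^q+\kappa\,(1-v_r)|y_{jr}-z_{kr}|^q,\\
|C^X_{ii'}-C^Z_{kk'}|^q&\le\kappa\,|C^X_{ii'}-C^Y_{jj'}|^q+\kappa\,|C^Y_{jj'}-C^Z_{kk'}|^q,\\
R(\bw)&\le\kappa\,R(\bu)+\kappa\,R(\bv).
\end{align*}
Sum the first line over $r$, add the three lines with coefficients $1-\alpha$, $\alpha$ and $\lambda$, and take expectations:
\[
\D(\cX,\cZ)\le L(\mathbf{P},\bw)\le\kappa L(\mathbf{S},\bu)+\kappa L(\bT,\bv)
=\kappa\big(\D(\cX,\cY)+\D(\cY,\cZ)\big).
\]
This completes the proof of Theorem~\ref{thm:metric}. \qed

\subsection{Proof of Corollary~\ref{cor:general}: General Penalties}

The hypotheses ensure that minimizers exist, that $R$ vanishes exactly at $\mathbf{0}\in\cW$, and that $\bu\vee\bv$ is feasible and satisfies \eqref{eq:join}. Apart from $R\ge0$, Appendix~\ref{app:metric} uses nothing else about $\cW$ and $R$.

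For the last assertion, take any $A>\D(\cX,\cY)^{1/q}$ and $B>\D(\cY,\cZ)^{1/q}$, and put $\theta=A/(A+B)$. Convexity gives
\[
|s+t|^q=\Big|\theta\,\frac{s}{\theta}+(1-\theta)\frac{t}{1-\theta}\Big|^q\le\theta^{1-q}|s|^q+(1-\theta)^{1-q}|t|^q.
\]
Both coefficients are at least $1$, so they may replace the two copies of $\kappa$ in each line of Step~2. Hence
\[
\D(\cX,\cZ)\le\theta^{1-q}A^q+(1-\theta)^{1-q}B^q=(A+B)^q.
\]
Take $q$th roots and then the infimum over $A$ and $B$. \qed

\subsection{General Structure Matrices and Metric Measure Spaces}
\label{app:general}

We work with Lasso or Ridge, and assume $0<\alpha<1$ when describing distance zero.

\medskip\noindent
\textbf{Arbitrary structure matrices.} Delete the nodes of mass zero, which no plan uses. Call two nodes \emph{twins} if they have the same features, the same row and the same column of the structure matrix. Then $\D(\cX,\cY)=0$ if and only if the objects become isomorphic when each twin class is merged into one node carrying its total mass.

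Indeed, assume \eqref{eq:zero}, and let $(i_1,j_1)$ and $(i_2,j_2)$ lie in the support of $\bT$, with $i_1,i_2$ twins. Then $y_{j_1}=y_{j_2}$. Every $j'$ has some $i'$ with $T_{i'j'}>0$, so
\[
C^Y_{j_1j'}=C^X_{i_1i'}=C^X_{i_2i'}=C^Y_{j_2j'},
\]
and likewise for columns. Thus $j_1,j_2$ are twins. By symmetry, the support induces a bijection of twin classes, and this bijection preserves mass, features and structure. Conversely, given such a bijection, set $T_{ij}=a_ib_j/h$ when $i$ and $j$ lie in corresponding classes of mass $h$, and $T_{ij}=0$ otherwise. This plan satisfies \eqref{eq:zero}.

\medskip\noindent
\textbf{Continuous formulation.} Now let $\cX=(X,d_X,\mu,f)$ and $\cY=(Y,d_Y,\nu,g)$ be complete separable metric spaces with fully supported Borel probability measures and Borel feature maps into $\mathbb{R}^d$. Plans are couplings $\pi$ of $\mu$ and $\nu$. Formula \eqref{eq:loss}, with $f,g$ as features and $d_X,d_Y$ as structure, defines a loss in $[0,\infty]$. An isomorphism is a surjective isometry $\sigma$ with $\sigma_\#\mu=\nu$ and $g\circ\sigma=f$ almost everywhere.

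Theorem~\ref{thm:metric} holds in this setting too. We use three standard facts about Borel probability measures on Polish spaces (see~\cite[Chapters~1 and~4]{villani} and~\cite[Section~2]{billingsley}).
\begin{enumerate}
\item[(a)] The couplings of two given measures form a weakly compact set.
\item[(b)] Forming product measures is weakly continuous, and the integral of a nonnegative continuous function is weakly lower semicontinuous.
\item[(c)] Laws on $X\times Y$ and $Y\times Z$ with the same $Y$-marginal are marginals of one law on $X\times Y\times Z$.
\end{enumerate}

\textit{Existence.} Identify plans with couplings of $(\mathrm{id},f)_\#\mu$ and $(\mathrm{id},g)_\#\nu$, which are measures on $X\times\mathbb{R}^d$ and $Y\times\mathbb{R}^d$. The loss is then the integral of a fixed nonnegative continuous function against $\pi\otimes\pi\otimes\delta_{\bw}$. By (a) and (b), the minima defining $\D$ and $\FGW$ are attained.

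\textit{Positivity, symmetry and triangle inequality.} Appendix~\ref{app:metric} applies unchanged, with (c) supplying the random triple in Step~1.

\textit{Identity of indiscernibles.} As before, both distances vanish exactly when $L(\pi,\mathbf{0})=0$ for some $\pi$. In that case $f(x)=g(y)$ for $\pi$-almost every $(x,y)$. Also $d_X(x,x')=d_Y(y,y')$ almost everywhere, and hence, by continuity, for all $(x,y),(x',y')$ in $\Gamma=\operatorname{supp}\pi\subseteq X\times Y$. So $\Gamma$ is the graph of an isometry $\sigma$ between its two projections. The projections are dense because $\mu$ and $\nu$ have full support. They are closed because a Cauchy sequence in either one lifts to a Cauchy sequence in the complete set $\Gamma$. Therefore $\sigma$ maps $X$ onto $Y$, $\pi=(\mathrm{id},\sigma)_\#\mu$, and $\sigma$ is an isomorphism. Conversely, for any isomorphism $\sigma$, the plan $(\mathrm{id},\sigma)_\#\mu$ has zero loss at $\bw=\mathbf{0}$. \qed

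\end{document}
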